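# Fair Resource Allocation on Every Time Window

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees for online $\alpha$-fair resource allocation concern the rewards accumulated since the first round. In that setting, Sinha et al. (2023) obtain the approximation factor $c_\alpha=(1-\alpha)^{-(1-\alpha)}$ against an unrestricted adversary. We ask what factor is needed if one policy must be $\alpha$-fair on *every* interval of time, each interval being compared with its own best static allocation. For $m$ agents and $0<\alpha<1$, the answer is $\Theta((\log m)^{1-\alpha})$, with no dependence on the horizon.

More precisely, consider a shared cache holding $k$ out of $N$ files, and let $\rho=\min\{m^{1/(1-\alpha)},N/k\}$. As $\rho\to\infty$, the optimal factor lies between $1-o(1)$ and $c_\alpha^2+o(1)$ times $(\alpha\ln\rho)^{1-\alpha}$, where $c_\alpha^2<2.09$. The upper bound holds in the general allocation model. It is attained by a deterministic policy whose additive regret is bounded by one constant on all intervals, and it extends to moving benchmarks. For fractional demands, the lower bound applies even to a policy that knows the future. Our policy weights each agent by a Hardy–Littlewood maximal function of its past shortfall, which orders the conflicting objectives of all intervals in a single chain.

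## 1 Introduction

Users of a shared system judge its fairness over the periods that matter to them. A cache may be audited over an hour, a day or a month, and the operator need not know which in advance. A guarantee for the lifetime of the system says little about such an audit. A policy can correct an old imbalance by neglecting some users for a whole week, and a lifetime objective may encourage it to do so.

We study this issue in the No-Regret Fair Resource Allocation (`NOFRA`) model of Sinha et al. [1]. There, an agent with cumulative reward $R$ has utility proportional to $R^{1-\alpha}$, and demands are chosen by an adversary. Their Online Proportional Fair (`OPF`) policy competes with the best static allocation within the factor $c_\alpha\le e^{1/e}$ on every interval of the form $[1,T]$. Our question is the following.

> What is the best factor that a single policy can guarantee on all intervals $[a,b]$ at once?

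**On the hardness of fairness over all windows:** For additive rewards, passing from $[1,T]$ to all intervals affects only the additive regret [10, 11]. The reason is that all intervals containing a round agree on the value of an action in that round. Under $\alpha$-fairness they disagree, because an agent may be well served this hour and badly served this month.

The obvious remedies are costly. Maximizing the total reward on every window gives the factor $m^\alpha$. Caching all files equally gives $(N/k)^{1-\alpha}$. Reserving an equal share of the resource for each dyadic time scale dilutes the utility by a factor of order $(\log T)^{1-\alpha}$, which grows without bound. We show that although the number of time scales is unbounded, the conflict among them costs only as much as $O(\log m)$ scales.

**Related work:** Regret for global, non-additive objectives was introduced by Even-Dar et al. [2]. Si Salem et al. [3] showed that exact no-regret learning of the $\alpha$-fair objective is impossible in general, and contrasted fairness in each slot with fairness over the horizon. The closest work to ours is [1], from which we take the model and the idea of a linear surrogate with policy-dependent weights. Chaudhary and Sinha [4] extended that approach to contextual bandits. When items are seen before they are allocated, the same constant $c_\alpha$ arises in the work of Devanur and Jain [5]; see also [6]. These long-term guarantees all measure welfare from the first round.

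Altman et al. [7] proposed fairness criteria that depend on an averaging period, and Nádas et al. [8] implemented fairness on several time scales in packet networks. Shahsavari et al. [9] studied scheduling under fairness constraints on windows of a given length. Adaptive regret [10, 11] and its combination with dynamic regret [12] concern additive losses, to which Zhao et al. [13] add long-term fairness constraints. We know of no earlier bound on the factor needed for $\alpha$-fair welfare on all windows simultaneously.

Our proofs use several known tools:

- the weak-type maximal inequality of Hardy and Littlewood [14], with Kolmogorov's argument for passing to moments of order below one;
- the analysis of gradient ascent against moving comparators [15];
- the dyadic lifetimes of learners in [10];
- multiplicative updates of the kind used in [16, 17].

The logarithm in our mixing rule has the same origin as the one in one-way trading [18].

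**Our contributions:**

- In Theorem 1, we give the Window Proportional Fair (`WPF`) policy. It achieves the factor $O((\log m)^{1-\alpha})$ on every window, with additive regret independent of the position and length of the window.
- The same theorem gives additive regret $O((1+P)^{1-\alpha})$ against benchmarks of path length $P$. This is a dynamic regret bound of the kind requested in [1], at our larger factor.
- In Theorem 2, we prove a matching lower bound for shared caching. For every $\alpha$, the two bounds differ asymptotically by a factor of less than $2.09$.
- On the technical side, we introduce *maximal weights*. They are monotone in the starting time of the window, unlike the normalized gradients of the welfare, and using them costs only a constant factor.

## 2 Problem Formulation

Fix $0<\alpha<1$, and write $p=1-\alpha$, $\phi(R)=R^p/p$ and $c_\alpha=p^{-p}$. The feasible allocations form a compact convex set $\Delta\subset\mathbb R_+^{N\times m}$ of Euclidean diameter at most $D$.

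On round $t=1,2,\dots$, the policy chooses $y(t)=(y_1(t),\dots,y_m(t))\in\Delta$. The demands $x_1(t),\dots,x_m(t)\in\mathbb R^N_+$ are then revealed, and agent $i$ earns $r_i(t)=\langle x_i(t),y_i(t)\rangle$. Rewards are normalized so that $\langle x_i(t),y_i\rangle\le1$ for all $y\in\Delta$. We keep the two assumptions of [1].

> **Assumption 1.** There is $\delta>0$ with $\delta\le\|x_i(t)\|_1\le1$ for all $i,t$.
>
> **Assumption 2.** There is $\mu>0$ with $\mu\mathbf 1\in\Delta$, where $\mathbf 1$ is the all-ones matrix.

In particular $\mu\delta\le1$. Our bounds depend on the parameter
$$
\rho=\min\{m^{1/p},\,1/(\mu\delta)\}\ \ge 1.
$$

A *window* is a set of consecutive rounds $I=[a,b]$. We write $R_i(I)=R_i[a,b]=\sum_{t\in I}r_i(t)$, and an empty window has reward zero. A *benchmark* on $I$ is a sequence $z=(z(t))_{t\in I}$ in $\Delta$. Its rewards are $R_i^z(I)=\sum_{t\in I}\langle x_i(t),z_i(t)\rangle$, and its path length is $\sum_{t=a}^{b-1}\|z(t+1)-z(t)\|_2$. Define
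$$
\mathrm{Regret}_I(c,z)=\sum_{i=1}^m\phi(R_i^z(I))-c\sum_{i=1}^m\phi(R_i(I)),
$$
and let $\mathrm{Regret}_I(c)$ be its maximum over constant sequences $z$. For $I=[1,T]$ this is the $c$-regret of [1].

We call $c$ *achievable on all windows* if there are online policies, possibly randomized and depending on $T$, such that $\mathbb E\,\mathrm{Regret}_I(c)\le o(T^{p})$ uniformly over demand sequences and windows $I\subseteq[1,T]$.

**Remark 1:** The optimal welfare on $[1,T]$ has order $T^p$, so this is a weak requirement. Our lower bound holds under it. Our policy meets a much stronger one: it is deterministic, does not know $T$, and has uniformly bounded regret.

**Example (Online Shared Caching [1]).** All $m$ users share one vector $y\in[0,1]^N$ with $\sum_f y_f=k$. On each round every user requests one file, so $x_i(t)$ is a standard basis vector. Here $\delta=1$, $\mu=k/N$ and $\rho=\min\{m^{1/p},N/k\}$.

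Our upper bound also covers the job scheduling and matching problems of [1].

## 3 Designing a policy that is fair on every window

The design has two parts. First, we attach a linear surrogate problem to each starting time, and show that solving it within a factor $\Gamma$ gives fairness within roughly $c_\alpha^2\Gamma^{p}$. Second, we solve all the surrogate problems at once with $\Gamma\approx\alpha\ln\rho$.

Fix an accuracy $0<\varepsilon\le1/2$ and set
$$
\kappa=\varepsilon\mu\delta,\qquad u_-=\varepsilon/\rho,\qquad u_+=\varepsilon^{-1/p},\qquad w_\pm=u_\pm^\alpha,\qquad W=w_+/w_-,
$$
$$
\Lambda=1+\ln W=1+\alpha\ln\rho+\alpha\Big(1+\frac1p\Big)\ln\frac1\varepsilon,\qquad \gamma=\frac{\varepsilon\kappa}{4W},\qquad H=\Big\lceil\frac4{\varepsilon\kappa}\Big\rceil .
$$
The policy will put weight $\varepsilon$ on the allocation $\mu\mathbf 1$, which ensures that
$$
\kappa\le r_i(t)\le1\qquad\text{for all } i,t. \tag{1}
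$$

### 3.1 Reducing the problem to a chain of online linear problems

For $R\in\mathbb R_+^m$, let $M(R)=(\frac1m\sum_iR_i^p)^{1/p}$. This power mean is monotone and homogeneous of degree one. It is also concave, and hence superadditive:
$$
M(R+R')\ge M(R)+M(R').
$$

To save computation, we track only some starting times. Let $2^{\nu(a)}$ be the largest power of two dividing $a$. The *live* starting times on round $t$ are
$$
\mathcal A_t=\{a\ge1:\ a\le t<a+H2^{\nu(a)}\}.
$$
We have $t\in\mathcal A_t$, and $a\in\mathcal A_b$ implies $a\in\mathcal A_t$ for all $t\in[a,b]$. At most $H$ live times share a value of $\nu$, so $|\mathcal A_t|\le H(1+\log_2t)$.

The gradient of $M$ at $R$ has coordinates $\frac1m(M(R)/R_i)^\alpha$. The ratio $M(R)/R_i$ measures how far agent $i$ lags behind the population. We replace it by its largest value over recent windows. For $a\in\mathcal A_t$, define the *maximal weights* by
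$$
Q_i(a,t)=\max_{s\in\mathcal A_t,\ s\ge a}\ \frac{M(R[s,t-1])}{1+R_i[s,t-1]},
\qquad
w_i(a,t)=\big(\min\{u_+,\max\{u_-,Q_i(a,t)\}\}\big)^\alpha. \tag{2}
$$
The surrogate reward for the starting time $a$ on round $t$ is
$$
\ell_{a,t}(y)=\frac1m\sum_{i=1}^m w_i(a,t)\,\langle x_i(t),y_i\rangle. \tag{3}
$$

Because of the maximum in (2), the weight vectors form a chain. For live times $s\le a$,
$$
w_+\ge w_i(s,t)\ge w_i(a,t)\ge w_-\qquad\text{for every agent } i. \tag{4}
$$
A maximum over many windows might be expected to overstate the policy's rewards by an unbounded factor. The next lemma rules this out.

> **Lemma 1 (Maximal inequality).** For any policy satisfying (1) and any $a\in\mathcal A_b$,
> $$\sum_{t=a}^b\ell_{a,t}(y(t))\le\frac1p\,M(R[a,b]).$$

**Proof outline:** By superadditivity, $Q_i$ is at most the one-sided maximal function of the increments of $t\mapsto M(R[a,t])$, taken with respect to agent $i$'s own reward. That function satisfies a weak-type bound, so its moment of order $\alpha<1$ is controlled. See Appendix A.1.

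> **Lemma 2 (Reduction).** Consider a policy satisfying (1), a window $I=[a_0,b]$ and a benchmark $z$ on $I$. Let $a\in\mathcal A_b$ with $a\ge a_0$, and let $n\ge1/(\varepsilon\kappa)$ be an integer with $a+n-a_0\le\varepsilon\kappa|I|$. Suppose that for some $\Gamma\ge1$,
> $$\sum_{t=a}^e\ell_{a,t}(z(t))\le\Gamma\sum_{t=a}^e\ell_{a,t}(y(t))\qquad\text{for all } e\in[a+n,b]. \tag{5}$$
> Then $\mathrm{Regret}_I\big((1+\varepsilon)^{2}c_\alpha^2\Gamma^p,\ z\big)\le0$.

**Proof outline:** Lemma 1 bounds the right side of (5) on every prefix. Summation by parts turns these bounds into one bound with time-independent weights, and Hölder's inequality converts that into a comparison of welfares. See Appendix A.2.

### 3.2 Online policy for the surrogate problems and its regret analysis

The policy runs one gradient ascent learner $y^a$ for each live starting time $a$. It also keeps a priority $\lambda_a$, which grows when that learner is poorly served.

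> **Algorithm 1: The Window Proportional Fair (`WPF`) policy**
>
> On each round $t=1,2,\dots$:
>
> 1. Start a new learner with $y^t(t)=\mu\mathbf 1$ and $\lambda_t(t)=1$. Discard the learners outside $\mathcal A_t$.
> 2. For $a\in\mathcal A_t$, with all sums taken over $\mathcal A_t$, set
> $$\pi_a=\frac{\lambda_a(t)}{\sum_{s\le a}\lambda_s(t)+W^{-1}\sum_{s>a}\lambda_s(t)},\qquad \bar y(t)=\frac{\sum_a\pi_a\,y^a(t)}{\sum_a\pi_a}.$$
> 3. Play $y(t)=(1-\varepsilon)\bar y(t)+\varepsilon\mu\mathbf 1$. Observe the demands and form the functions (3).
> 4. For $a\in\mathcal A_t$, with $\Pi_\Delta$ denoting Euclidean projection, set
> $$y^a(t+1)=\Pi_\Delta\Big(y^a(t)+\frac{\gamma}{w_+}\nabla\ell_{a,t}\Big),$$
> $$d_a(t)=\frac{\ell_{a,t}(y^a(t))-\Lambda\,\ell_{a,t}(\bar y(t))}{\Lambda w_+},\qquad \lambda_a(t+1)=\lambda_a(t)\big(1+\gamma d_a(t)-\gamma^2\big).$$

A round takes $|\mathcal A_t|$ projections and $O(Nm|\mathcal A_t|)$ further operations, since the maxima in (2) can be computed in one pass from the youngest learner to the oldest.

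Step 2 uses the chain (4). An allocation is worth at least as much to an older learner as to a younger one, and it keeps at least a $1/W$ fraction of its value in the other direction.

> **Lemma 3 (Mixing).** On every round, and for all demands, $\sum_{a\in\mathcal A_t}\lambda_a(t)\,d_a(t)\le0$.

For $P\ge0$, let
$$
n_0(P)=\big\lceil\gamma^{-2}\big(D^2+2DP+4\ln(1/\gamma)\big)\big\rceil,\qquad L(P)=\frac{2n_0(P)}{\varepsilon\kappa}.
$$

> **Lemma 4 (Surrogate guarantee).** Let $a\in\mathcal A_e$ with $e-a+1\ge n_0(P)$. For every benchmark $z$ on $[a,e]$ of path length at most $P$, the `WPF` policy satisfies
> $$\sum_{t=a}^e\ell_{a,t}(z(t))\le(1+3\varepsilon)\Lambda\sum_{t=a}^e\ell_{a,t}(y(t)).$$

**Proof outline:** For Lemma 3, the unnormalized mixture $\sum_a\pi_ay^a$ gives every agent at least the weighted reward that the learners ask for. Its mass $\sum_a\pi_a$ is a lower Riemann sum of an integral bounded by $\Lambda$, whatever the number of learners. For Lemma 4, Lemma 3 and the decay term $-\gamma^2$ keep the total priority bounded for all time, so no learner's priority can grow large. See Appendices A.3 and A.4.

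Lemmas 2 and 4 together give our main result.

> **Theorem 1 (Regret bound of the `WPF` policy).** Let $c=(1+\varepsilon)^5c_\alpha^2\,\Lambda^{1-\alpha}$. For every demand sequence, every window $I$, and every benchmark $z$ on $I$ of path length at most $P$,
> $$\mathrm{Regret}_I(c,z)\le0\qquad\text{whenever } |I|\ge L(P).$$
> Consequently, on every window,
> $$\mathrm{Regret}_I(c,z)\le m\,\phi(L(P))=O\big((1+P)^{1-\alpha}\big).$$
> The policy does not depend on $P$, and the bound does not depend on $I$.

*Proof.* Let $I=[a_0,b]$ with $|I|\ge L(P)$, and put $n=n_0(P)$. Since $\gamma\le1/16$, we have $n\ge\gamma^{-2}\ge\max\{4,1/(\varepsilon\kappa)\}$, and hence $|I|\ge H$.

Let $j\ge0$ be the least integer with $H2^j\ge|I|$. Then $2^j\le2|I|/H\le\varepsilon\kappa|I|/2$. Let $a$ be the first multiple of $2^j$ in $I$. We have $b<a+|I|\le a+H2^{\nu(a)}$, so $a\in\mathcal A_b$. Moreover,
$$
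a+n-a_0\le2^j+n\le\varepsilon\kappa|I|.
$$
Lemma 4 gives (5) with $\Gamma=(1+3\varepsilon)\Lambda\le(1+\varepsilon)^3\Lambda$, and Lemma 2 gives the first claim. On a shorter window, the welfare of the benchmark is itself at most $m\phi(L(P))$. ∎

**Remarks:**

1. Taking $\varepsilon=1/\ln\rho$ gives $c=(c_\alpha^2+o(1))(\alpha\ln\rho)^{1-\alpha}$ as $\rho\to\infty$. Since $\ln\rho\le(\ln m)/p$, any fixed $\varepsilon$ gives a factor $O((\log m)^{1-\alpha})$ for $m\ge2$, uniformly in $N$, $\Delta$, $\mu$ and $\delta$.
2. The policy is deterministic, so the theorem also holds against an adaptive adversary.
3. For fixed $\alpha$, the length $L(0)$ is polynomial in $D$, $1/(\mu\delta)$ and $1/\varepsilon$. We have not optimized it.

The logarithm cannot be avoided.

> **Theorem 2 (Lower bound on the approximation factor).** Fix $\alpha,\varepsilon\in(0,1)$. Consider shared caching with $\rho=\min\{m^{1/p},N/k\}$ sufficiently large in terms of $\alpha$ and $\varepsilon$, and let $1\le c\le(1-\varepsilon)(\alpha\ln\rho)^{1-\alpha}$. There is $\beta>0$ such that the following hold for all sufficiently large $T$.
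>
> (a) There is a sequence of fractional demands, each a probability vector, on which *every* sequence of allocations has $\mathrm{Regret}_I(c)\ge\beta T^{1-\alpha}$ for some window $I\subseteq[1,T]$.
>
> (b) For every randomized online policy, there are a sequence of single-file requests and a window $I\subseteq[1,T]$ with $\mathbb E\,\mathrm{Regret}_I(c)\ge\beta T^{1-\alpha}$.

**Proof outline:** We use $\Theta(\log\rho)$ bundles of files with geometrically increasing popularity. The audience of each bundle rotates through the users, and more popular bundles rotate more slowly. A bundle contributes appreciably to welfare only on windows long enough for its audience to rotate. Each time scale therefore prefers a different bundle, and the cache must be divided among them. See Appendix A.5.

> **Corollary 1.** Let $c^*$ be the infimum of the factors achievable on all windows in online shared caching. For fixed $\alpha\in(0,1)$, as $\rho\to\infty$,
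> $$1-o(1)\ \le\ \frac{c^*}{(\alpha\ln\rho)^{1-\alpha}}\ \le\ c_\alpha^2+o(1),\qquad\text{where } c_\alpha^2\le e^{2/e}<2.09.$$
> In particular, the worst-case optimal factor over `NOFRA` problems with $m$ agents is $\Theta((\log m)^{1-\alpha})$.

The bounds follow from Theorem 2(b) and the first remark after Theorem 1. For the last assertion, take $k=1$ and $N\ge m^{1/p}$ in the lower bound. By Theorem 2(a), the logarithm comes from the conflict between time scales and persists even with full knowledge of future demands.

## 4 High-probability bound for integral allocations

Suppose that $\Delta$ is the convex hull of a set of integral allocations and that the adversary is oblivious. As in [1], run the policy on its fractional rewards, and on each round independently sample an integral $Y(t)\in\Delta$ with mean $y(t)$. Let $\widehat R_i(I)$ be the realized rewards.

> **Corollary 2.** Let $c$ be as in Theorem 1, let $\xi\in(0,1)$, and put $L'=2\ln(mT^2/\xi)/(\varepsilon^2\kappa)$. With probability at least $1-\xi$, the following holds for all windows $I\subseteq[1,T]$, all $P\ge0$, and all benchmarks on $I$ of path length at most $P$. The realized regret with factor $c/(1-\varepsilon)^{p}$ is at most $m\,\phi(\max\{L(P),L'\})$.

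*Proof.* The reward $\widehat R_i(I)$ is a sum of independent variables in $[0,1]$, with mean $R_i(I)\ge\kappa|I|$. The multiplicative Chernoff bound gives
$$
\Pr\big[\widehat R_i(I)<(1-\varepsilon)R_i(I)\big]\le e^{-\varepsilon^2\kappa|I|/2}.
$$
By a union bound, with probability at least $1-\xi$ this event occurs for no agent and no window of length at least $L'$. On windows of length at least $\max\{L(P),L'\}$, Theorem 1 then makes the realized regret nonpositive. On shorter windows, the welfare of the benchmark is at most the stated bound. ∎

## 5 Conclusion and open problems

Requiring $\alpha$-fairness on every window raises the optimal factor from a constant to $\Theta((\log m)^{1-\alpha})$, however long the system runs. Our bounds leave the leading constant between $1$ and $c_\alpha^2$. We do not know its value, or whether it differs for online and clairvoyant policies. Our lower bound uses shared caching, and the right order for online matching remains open. Finally, the integral in the proof of Lemma 1 diverges at $\alpha=1$, so Nash welfare on all windows needs a separate analysis.

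## A Appendix

### A.1 Proof of Lemma 1

Write $G(t)=M(R[a,t])$, so that $G(a-1)=0$. Put $F=G(b)$ and $R_i=R_i[a,b]$. We have $F\ge m^{-1/p}R_i$, and (1) gives $F\ge\kappa(b-a+1)\ge\kappa R_i$. Therefore
$$
F/R_i\ge\max\{m^{-1/p},\,\varepsilon\mu\delta\}\ge u_-. \tag{6}
$$

Fix an agent $i$ and a level $u>0$, and let $E_u=\{t\in[a,b]:Q_i(a,t)>u\}$. For each $t\in E_u$ there is $s=s(t)\in[a,t]$ such that
$$
u\,R_i[s,t]\ \le\ u\,(1+R_i[s,t-1])\ <\ M(R[s,t-1])\ \le\ M(R[s,t])\ \le\ G(t)-G(s-1). \tag{7}
$$
The first step uses $r_i(t)\le1$, and the last uses superadditivity.

Select the largest $t\in E_u$ together with its interval $[s(t),t]$. Then select the largest element of $E_u$ below $s(t)$, and continue in this way. The selected intervals are disjoint and cover $E_u$. Since $G$ is nondecreasing, summing (7) over them gives $\sum_{t\in E_u}r_i(t)\le F/u$.

Let $\widetilde Q(t)=\max\{u_-,Q_i(a,t)\}$. We claim that for every $u>0$,
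$$
\sum_{t\in[a,b]:\ \widetilde Q(t)>u}r_i(t)\ \le\ \min\{R_i,\,F/u\}.
$$
For $u\ge u_-$, the sum is over $E_u$ and the claim has just been shown. For $u<u_-$, the minimum equals $R_i$ by (6), so the claim is immediate.

Since $w_i(a,t)\le\widetilde Q(t)^\alpha$, the layer-cake formula gives
$$
\sum_{t=a}^bw_i(a,t)\,r_i(t)\le\int_0^\infty\alpha u^{\alpha-1}\min\{R_i,F/u\}\,du=\Big(1+\frac\alpha p\Big)F^\alpha R_i^p=\frac{F^\alpha R_i^p}{p}.
$$
Averaging over $i$ and using $\frac1m\sum_iR_i^p=F^p$ proves the lemma. ∎

### A.2 Proof of Lemma 2

Write $R_i=R_i(I)$, $F=M(R(I))$ and $S_i=\max\{R_i,\,F/u_+\}$. Since $u_+^{-p}=\varepsilon$,
$$
\frac1m\sum_iS_i^p\le(1+\varepsilon)F^p. \tag{8}
$$
Let $G(t)=M(R[a,t])\le F$ for $t\in[a,b]$, and for $t\in I$ let
$$
h(t)=\frac1m\sum_i\frac{\langle x_i(t),z_i(t)\rangle}{S_i^\alpha}.
$$
Put $t_0=a+n$. Since $t_0-a_0\le\varepsilon\kappa|I|<|I|$, we have $t_0\le b$.

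**Bounding the weights from below.** Let $t\in[t_0,b]$. By (1), $R_i[a,t-1]\ge\kappa n\ge1/\varepsilon$, so
$$
R_i[a,t]\le1+R_i[a,t-1]\le(1+\varepsilon)R_i[a,t-1]\le(1+\varepsilon)S_i.
$$
In particular, $G(t)\le(1+\varepsilon)G(t-1)$. Taking $s=a$ in (2) gives
$$
Q_i(a,t)\ge\frac{G(t)}{(1+\varepsilon)^2S_i}.
$$
The right side is at most $u_+$, so the inequality survives the truncation in (2). Hence
$$
\ell_{a,t}(z(t))\ge(1+\varepsilon)^{-2\alpha}G(t)^\alpha h(t).
$$
All surrogate rewards are nonnegative, so (5) and Lemma 1 give, for every $e\in[t_0,b]$,
$$
C(e):=\sum_{t=t_0}^eG(t)^\alpha h(t)\le B\,G(e),\qquad B=\frac{(1+\varepsilon)^{2\alpha}\Gamma}{p}. \tag{9}
$$

**Summing by parts.** The sequence $G(t)^{-\alpha}$ is nonincreasing, so (9) yields
$$
\begin{aligned}
\sum_{t=t_0}^bh(t)&=C(b)G(b)^{-\alpha}+\sum_{t=t_0}^{b-1}C(t)\big(G(t)^{-\alpha}-G(t+1)^{-\alpha}\big)\\
&\le B\Big[G(t_0)^p+\sum_{t=t_0+1}^b\big(G(t)-G(t-1)\big)G(t)^{-\alpha}\Big]\\
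&\le B\int_0^Fg^{-\alpha}\,dg=\frac{BF^p}p.
\end{aligned}
$$

Before round $t_0$, the benchmark gives agent $i$ at most $t_0-a_0\le\varepsilon\kappa|I|\le\varepsilon R_i$. As $S_i\ge R_i$, these rounds contribute at most $\varepsilon F^p$ to $\sum_th(t)$. Since $B/p\ge1$,
$$
\frac1m\sum_i\frac{R_i^z(I)}{S_i^\alpha}=\sum_{t\in I}h(t)\le(1+\varepsilon)^{1+2\alpha}\,\frac{\Gamma}{p^2}\,F^p. \tag{10}
$$

**Comparing the welfares.** By Hölder's inequality with exponents $1/p$ and $1/\alpha$, followed by (8) and (10),
$$
\frac1m\sum_iR_i^z(I)^p\le\Big(\frac1m\sum_i\frac{R_i^z(I)}{S_i^\alpha}\Big)^p\Big(\frac1m\sum_iS_i^p\Big)^\alpha\le(1+\varepsilon)^{1+2\alpha p}\,p^{-2p}\,\Gamma^pF^p.
$$
Finally, $1+2\alpha p\le2$, $p^{-2p}=c_\alpha^2$ and $F^p=\frac1m\sum_iR_i^p$. ∎

### A.3 Proof of Lemma 3

Every surrogate reward lies in $[0,w_+]$ on $\Delta$, and $\Lambda\ge1$, so $|d_a(t)|\le1$. Since $\gamma\le1/16$, all priorities remain positive.

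Fix $t$ and omit it from the notation. All sums over $a$ and $s$ range over $\mathcal A_t$. The coefficients $\pi_a$ do not change when $\lambda$ is rescaled, so assume that $\sum_a\lambda_a=1$. Put
$$
\sigma_a=\sum_{s\le a}\lambda_s,\qquad \psi(\sigma)=\sigma+\frac{1-\sigma}W.
$$
Then $\pi_a=\lambda_a/\psi(\sigma_a)$. The function $\psi$ is increasing because $W>1$, and so
$$
Z:=\sum_a\pi_a\le\int_0^1\frac{d\sigma}{\psi(\sigma)}=\frac{W\ln W}{W-1}\le1+\ln W=\Lambda.
$$

Let $\bar w_i=\sum_s\lambda_sw_i(s)$. By (4), $w_i(s)\ge w_i(a)$ for $s\le a$, and $w_i(s)\ge w_i(a)/W$ for $s>a$. Thus $\bar w_i\ge\psi(\sigma_a)w_i(a)$, or equivalently $\lambda_aw_i(a)\le\pi_a\bar w_i$. Since rewards are nonnegative,
$$
\sum_a\lambda_a\ell_a(y^a)\le\frac1m\sum_i\bar w_i\Big\langle x_i,\sum_a\pi_ay_i^a\Big\rangle=Z\sum_a\lambda_a\ell_a(\bar y)\le\Lambda\sum_a\lambda_a\ell_a(\bar y).
$$
This is the claim. ∎

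### A.4 Proof of Lemma 4

Let $n=e-a+1$. All sums over $t$ range over $[a,e]$.

**The learner tracks the benchmark.** Put $\eta=\gamma/w_+$. By Assumption 1, $\|\nabla\ell_{a,t}\|_2\le\|\nabla\ell_{a,t}\|_1\le w_+$. Projection onto $\Delta$ is nonexpansive, so
$$
\ell_{a,t}(z(t))-\ell_{a,t}(y^a(t))\le\frac{\|y^a(t)-z(t)\|_2^2-\|y^a(t+1)-z(t)\|_2^2}{2\eta}+\frac{\eta w_+^2}2.
$$
Replacing $z(t)$ by $z(t+1)$ in the second squared distance changes it by at most $2D\|z(t+1)-z(t)\|_2$. Summing over $t$ gives
$$
\sum_t\big[\ell_{a,t}(z(t))-\ell_{a,t}(y^a(t))\big]\le w_+\Big(\frac{D^2+2DP}{2\gamma}+\frac{\gamma n}2\Big). \tag{11}
$$

**The mixture serves the learner.** Let $\Phi_t=\sum_{s\in\mathcal A_t}\lambda_s(t)$. Lemma 3 gives
$$
\sum_{s\in\mathcal A_t}\lambda_s(t+1)\le(1-\gamma^2)\Phi_t.
$$
Discarding learners only decreases this sum, and the new learner adds $1$. Hence $\Phi_{t+1}\le(1-\gamma^2)\Phi_t+1$. As $\Phi_1=1$, induction gives $\Phi_t\le\gamma^{-2}$ for all $t$. In particular, $\lambda_a(e+1)\le\gamma^{-2}$.

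For $v\ge-1/2$ we have $\ln(1+v)\ge v-v^2$. With $|d|\le1$ and $\gamma\le1/16$, this gives $\ln(1+\gamma d-\gamma^2)\ge\gamma d-3\gamma^2$. Since $\lambda_a(a)=1$, it follows that
$$
\gamma\sum_td_a(t)-3\gamma^2n\le\ln\lambda_a(e+1)\le2\ln(1/\gamma).
$$
By the definition of $d_a(t)$,
$$
\sum_t\big[\ell_{a,t}(y^a(t))-\Lambda\ell_{a,t}(\bar y(t))\big]\le\Lambda w_+\Big(3\gamma n+\frac{2\ln(1/\gamma)}\gamma\Big). \tag{12}
$$

**Combining the bounds.** Add (11) and (12), and use $\Lambda\ge1$ and $n\ge n_0(P)$:
$$
\sum_t\big[\ell_{a,t}(z(t))-\Lambda\ell_{a,t}(\bar y(t))\big]\le4\gamma\Lambda w_+n=\varepsilon\Lambda\,\kappa w_-n\le\varepsilon\Lambda\sum_t\ell_{a,t}(y(t)).
$$
The last step uses (1) and (4). Step 3 of the algorithm also gives
$$
\ell_{a,t}(\bar y(t))\le\frac{\ell_{a,t}(y(t))}{1-\varepsilon}\le(1+2\varepsilon)\,\ell_{a,t}(y(t)).
$$
Together these prove the lemma. ∎

### A.5 Proof of Theorem 2

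**The instance.** Let $\tau,\zeta\in(0,1)$ be constants to be chosen in terms of $\alpha$ and $\varepsilon$. Set
$$
n=\lfloor\rho^p\rfloor,\qquad g=\lfloor m/n\rfloor,\qquad K=\Big\lfloor\frac{\tau\alpha\ln\rho}{\ln(1/\zeta)}\Big\rfloor,\qquad v_j=(1-\zeta)\zeta^{K-j}\quad(1\le j\le K).
$$
Then $n\le m\le2ng$, $\sum_jv_j\le1$, and $v_1\ge(1-\zeta)\rho^{-\tau\alpha}$. For large $\rho$ we also have $1\le K\le\rho\le N/k$.

Form $n$ disjoint groups of $g$ users, numbered $0,\dots,n-1$. Any remaining users belong to no group. Choose $K$ disjoint *bundles* of $k$ files each. Let $U_j$ be the uniform distribution on bundle $j$, and let $U$ be the uniform distribution on the library.

Put $T_0=\lfloor T/n^K\rfloor$. Only the first $T_0n^K$ rounds matter, and later demands are arbitrary. For $t\le T_0n^K$, let $q_1(t),\dots,q_K(t)$ be the base-$n$ digits of $\lfloor(t-1)/T_0\rfloor$, starting with the least significant. Group $q_j(t)$ is the audience of bundle $j$ on round $t$. Writing $\mathcal J_i(t)=\{j:\text{user } i\text{ is in group } q_j(t)\}$, define
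$$
x_i(t)=\sum_{j\in\mathcal J_i(t)}v_jU_j+\Big(1-\sum_{j\in\mathcal J_i(t)}v_j\Big)U.
$$

For $1\le J\le K$, partition $[1,T_0n^K]$ into consecutive windows of length $T_0n^J$, which we call windows of *level* $J$. In such a window, $q_J(t)$ takes every value equally often, while $q_j(t)$ is constant for each $j>J$.

**The static benchmark.** On a window $I$ of level $J$, caching bundle $J$ gives each grouped user a reward of at least $|I|v_J/n$. The sum of the $p$-th powers of these rewards is therefore at least
$$
V_I:=ng\,(|I|v_J/n)^p=g\,n^\alpha v_J^p\,|I|^p.
$$

**An arbitrary sequence of allocations.** Fix any feasible sequence $y(t)$. Let $\sigma_j(I)$ be the average of $\langle U_j,y(t)\rangle$ over $t\in I$. The capacity constraint gives
$$
\sum_j\sigma_j(I)\le1,\qquad \langle U,y(t)\rangle=k/N\le1/\rho.
$$
On a window $I$ of level $J$, split each user's average reward $R_i(I)/|I|$ into three parts.

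- The part from the terms $v_jU_j$ with $j\le J$ sums to $g\sum_{j\le J}v_j\sigma_j(I)$ over the $ng$ grouped users, and is zero for the others.
- The part from the terms with $j>J$ is at most $1$, and is nonzero for at most $gK$ users.
- The part from $U$ is at most $1/\rho$ for every user.

By the subadditivity and concavity of $v\mapsto v^p$,
$$
\frac{\sum_iR_i(I)^p}{|I|^p}\le g\,n^\alpha\Big(\sum_{j\le J}v_j\sigma_j(I)\Big)^p+gK+m\rho^{-p}.
$$
Since $m\rho^{-p}\le m/n\le2g$, we obtain
$$
\frac{\sum_iR_i(I)^p}{V_I}\le\Big(\sum_{j\le J}\zeta^{J-j}\sigma_j(I)\Big)^p+\frac{K+2}{n^\alpha v_1^p}. \tag{13}
$$

Choose $J$ uniformly from $\{1,\dots,K\}$, and then choose $I$ uniformly among the windows of level $J$. Writing $\bar\sigma_j=\sigma_j([1,T_0n^K])$, we have
$$
\mathbb E\sum_{j\le J}\zeta^{J-j}\sigma_j(I)=\frac1K\sum_{j=1}^K\bar\sigma_j\sum_{J=j}^K\zeta^{J-j}\le\frac1{K(1-\zeta)}.
$$
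By (13), some window $I$ therefore satisfies
$$
\sum_iR_i(I)^p\le\chi V_I,\qquad \chi=\big(K(1-\zeta)\big)^{-p}+\frac{K+2}{n^\alpha v_1^p}. \tag{14}
$$

The second term of $\chi$ is $O(\rho^{-(1-\tau)\alpha p}\ln\rho)$. Hence, as $\rho\to\infty$,
$$
\chi\,(\alpha\ln\rho)^p\ \longrightarrow\ \Big(\frac{\ln(1/\zeta)}{\tau(1-\zeta)}\Big)^p.
$$
This limit tends to $1$ as $\tau,\zeta\to1$. We can thus fix $\tau$ and $\zeta$ so that $c\chi\le1-\varepsilon/2$ for all sufficiently large $\rho$.

**Proof of (a).** The window in (14) has
$$
\mathrm{Regret}_I(c)\ge\frac{(1-c\chi)V_I}p\ge\frac{\varepsilon V_I}{2p}.
$$
Since $|I|\ge T_0$, and $n$, $K$ and the $v_j$ do not depend on $T$, this is at least a positive constant times $T^p$.

**Proof of (b).** Draw the request of user $i$ on round $t$ from $x_i(t)$, independently over users and rounds. The allocation of an online policy on round $t$ is independent of the requests of that round, so
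$$
\mathbb E\,R_i(I)=\sum_{t\in I}\langle x_i(t),\mathbb E\,y(t)\rangle.
$$
Apply (14) to the deterministic feasible sequence $\mathbb E\,y(t)$. By Jensen's inequality, there is a fixed window $I$, of some level $J$, with $\mathbb E\sum_iR_i(I)^p\le\chi V_I$.

When bundle $J$ is cached, the number of hits of a grouped user on $I$ stochastically dominates a $\mathrm{Binomial}(|I|/n,\,v_J)$ variable. By Chebyshev's inequality, its $p$-th moment is at least $(1-o(1))(|I|v_J/n)^p$ as $T\to\infty$, uniformly in $J$. The expected regret on $I$ is therefore at least $(\varepsilon/2-o(1))V_I/p$.

Some realization of the requests attains at least this value, with the expectation now taken over the policy's randomness only. As in (a), the value is at least a positive constant times $T^p$ for large $T$. ∎
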